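# Prescribing the linear structure of the noise in matrices with given entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetric matrices with bounded vector entries, that is, with several layers, are split into a blown up skeleton and a noise. The numbers of layers and classes are fixed, and every class has linear size. It is proved that, by permuting the entries within the blocks, the layers of the noise can be given asymptotically the same joint noncommutative moments as any real symmetric matrices of norm $O(\sqrt n)$ with the right block traces and block covariances. These two conditions are also necessary. As consequences, the spectrum and the distribution of the walk counts of a dense graph are prescribed simultaneously (for bounded laws with matching covariances), the least noise attainable by rearrangement is determined asymptotically, and extremal moments of the noise are shown to be uncomputable.

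*AMS classification:* 15A18; 05C50; 15B52; 11T24

*Keywords:* Blown up matrices; Wigner-noise; Noncommutative moments; Hadamard matrices; Gauss sums

## 1. Introduction

The weight matrix of a large network is usually read as the sum of a simple skeleton and a noise. Bolla [3] proved that a blown up skeleton survives the addition of a Wigner-noise: its nonzero eigenvalues have order $n$, whereas the noise has norm $O(\sqrt n)$, see [7]. She also gave spectral conditions under which a matrix is a blown up matrix plus an error of norm $O(\sqrt n)$. This leaves open what such an error can be like. Its entries need not be independent. Neither is it an arbitrary real matrix, since the weights come from a given supply, for instance zeros and ones.

The question concerns several matrices at once. Thresholding the weights, or separating the colours of an edge-coloured graph, produces matrices that are tied to each other entry by entry. We ask what these ties imply for their sums, products and commutators.

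**Definition 1.1.** A *$d$-layer matrix* $X$ is a symmetric $n\times n$ array with entries $X_{ab}\in\mathbb R^d$. Its *layers* are the real symmetric coordinate matrices $X^{(1)},\dots,X^{(d)}$, and $\|X\|$ is the largest of their spectral norms.

The indices are divided into *classes* $V_1,\dots,V_k$ of sizes $n_1,\dots,n_k$, with coordinate projections $P_1,\dots,P_k$. Throughout, $k$, $d$ and $c>0$ are fixed, $n_i\ge cn$, and $n\to\infty$ through any infinite set of integers.

**Definition 1.2.** Let $A$ be a $d$-layer matrix with zero diagonal and entries in $[-1,1]^d$. Its *skeleton* $B$ is the blown up matrix whose constant value on $V_i\times V_j$ is the mean of the off-diagonal entries of $A$ there. Its *noise* is $A-B$. A *rearrangement* of $A$ permutes the off-diagonal entries within each block, keeping the symmetry.

An entry moves together with all its coordinates, so every entrywise relation between the layers is preserved. The skeleton is preserved too, and so are the block covariances $C_{ij}(A-B)$, where
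$$C_{ij}(X)=\frac1{n_in_j}\sum_{a\in V_i,\;b\in V_j}X_{ab}X_{ab}^{T}.$$

**Definition 1.3.** A sequence $T_n$ of $d$-layer matrices with $\|T_n\|=O(\sqrt n)$ is *admissible* for $A_n$ if, for all $i,j,s$,
$$\operatorname{tr}\big(P_iT_n^{(s)}\big)=o(n^{3/2}),\qquad C_{ij}(T_n)-C_{ij}(A_n-B_n)\to0. \tag{1.1}$$

Nothing else is required of the entries of $T_n$; its layers may even be diagonal. Our main result, Theorem 4.1, says that every admissible sequence is imitated by the noise of a rearrangement. After division by $\sqrt n$, every polynomial in the layers and the $P_i$ has asymptotically the same normalized trace for the two, and linear combinations of the layers acquire no larger eigenvalues. Thus the entries restrict the joint moments of the noise only through the moments of order one and two.

For one class and one layer, a random rearrangement obeys the semi-circle law [4]. The earlier constructions known to us reach particular other targets. Sign matrices of every order with bounded condition number were found in [5], and with condition number tending to 1 in [1]. Orthogonal designs [8] give sign patterns that satisfy anticommutation relations. Strongly regular graphs give extremal spectra at an infinite set of densities [15], and necessary conditions for approximately strongly regular graphs are proved in [11]. Here both the supply of entries and the target are arbitrary, and the target matrices need not commute.

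In Section 2 we change the basis so that given matrices get disjoint supports and entries of equal modulus. We combine a finite field construction of Wilson [17] with the insertion of Hadamard matrices at the points of a design, as in [6,9]. The new point is that this operation can be iterated, and that its iterates approximate any unitary mixing of the entries.

The resulting entries carry complex phases, which a graph cannot have. In Section 3 all these phases are produced, at all frequencies simultaneously, by Gauss sums. In Section 4 the main theorem follows by random rounding, a device used for flat orthogonal matrices in [1]. Section 5 contains the consequences.

## 2. Separating the layers by a change of basis

In this section and the next, $m\ge2$ is an integer, $\ell\ge m+4$ is a prime, and $\omega=e^{2\pi\mathrm i/\ell}$. Let $\mathcal G$ be the space of real functions on $\mathbb F_\ell$ with mean zero. We put
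$$\hat g(j)=\frac1\ell\sum_x g(x)\omega^{-jx},\qquad \|g\|^2=\frac1\ell\sum_xg(x)^2=\sum_{j\ne0}|\hat g(j)|^2 .$$
A *form* is a real-linear map $\mathcal G\to\mathbb C$.

A *pencil* $H$ of order $h$ assigns linearly to each $g\in\mathcal G$ an $h\times h$ Hermitian matrix $H(g)$. Its indices are divided into $m$ consecutive *parts* of equal size, and its diagonal blocks are zero. Its entries $H_{ab}$ are forms. A cell $(a,b)$ is *upper* if $a$ lies in an earlier part than $b$. The distance of two pencils is $\sup_{\|g\|\le1}\|H(g)-H'(g)\|$.

We call $H$ *isotropic* if every off-diagonal block of $H(g)$ has squared Frobenius norm $h\|g\|^2/m^2$. A *version* of $H$ is a pencil $U(H\oplus\dots\oplus H)U^*$, where the unitary $U$ preserves the parts and does not depend on $g$. A version of a version is a version, and isotropy is inherited.

The first lemma is essentially Wilson's construction [17]. We prove it in the form that we need.

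**Lemma 2.1.** *Let $h\ge2$ and let $q$ be a power of 2. There are a power $Q$ of $q$ and surjective $\mathbb F_q$-linear maps $\varphi_{vw}:\mathbb F_Q\to\mathbb F_q$, $1\le v<w\le h$, with the following property. For every system $c=(c_{vw})$ of elements of $\mathbb F_q$ there is a set $S(c)\subset\mathbb F_Q^h$ whose projection to any two coordinates $v<w$ is a bijection onto*
$$\{(x,x'):\varphi_{vw}(x-x')=c_{vw}\}.$$

**Proof.** Let $\mathbb F_Q=\mathbb F_q(\theta)$, where $\theta$ has degree greater than $h^2$. Take a nonzero $\mathbb F_q$-linear functional $\varphi$ and put $\varphi_{vw}(x)=\varphi\big(x/(\theta^v-\theta^w)\big)$.

Fix $w$. The rational functions $1/(X^v-X^w)$, $v<w$, have poles of different orders at 0, so they are linearly independent. Their values at $\theta$ are independent too, since a relation would give a nonzero polynomial of degree less than $h^2$ vanishing at $\theta$. Hence the functionals $\varphi_{vw}$, $v<w$, are independent.

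We can therefore choose $o_1,o_2,\dots,o_h$ successively so that $\varphi_{vw}(o_v-o_w)=c_{vw}$. Let
$$S(c)=\{(x+\theta^vt+o_v)_{v\le h}:\ x\in\mathbb F_Q,\ t\in\ker\varphi\}.$$
Any two coordinates satisfy the required equation and determine $x$ and $t$. Both sets have $Q^2/q$ elements. □

We use the lemma to *glue* copies of a pencil $H$ of order $h$. Conjugate $H$ by all part-preserving monomial matrices with nonzero entries in $\{\pm1,\pm\mathrm i\}$, using each of them equally often. Call the results $H^1,\dots,H^R$. The number $R$ can be any multiple of a number $R_0$ depending on $H$. For each $\beta\le R$ and $v<w$ choose a *mark* $c^\beta_{vw}\in\mathbb F_q$.

Form a direct sum containing one copy of $H^\beta$ for each $\beta$ and each $\sigma\in S(c^\beta)$. Place the $v$th index of this copy at the *point* $(v,\sigma_v)$. Every point receives $r=RQ/q$ indices. At each point change the basis by an $r\times r$ unitary matrix $\Omega$ whose entries have modulus $r^{-1/2}$.

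We obtain a version of $H$ with index set $\{1,\dots,h\}\times\mathbb F_Q\times\{1,\dots,r\}$. By Lemma 2.1, its block between the points $(v,x)$ and $(w,x')$, $v<w$, is
$$\sum_{\beta:\ c^\beta_{vw}=\varphi_{vw}(x-x')}H^\beta_{vw}\;\mathbf p_\beta\,\mathbf p_\beta'^{\,*}. \tag{2.1}$$
Here the $\mathbf p_\beta$ are distinct columns of $\Omega$, and so are the $\mathbf p'_\beta$. Thus the marks decide, separately for each cell, which entries are added together.

A *profile* consists of a list of $N$ forms $\mu_1,\dots,\mu_N$ for each pair of parts. A pencil *has* this profile if, for some $\rho>0$, the following holds. To each member $\mu_t$ of each list belongs a *family* of upper cells in the corresponding block, and on this family
$$H_{ab}=\rho z_{ab}\mu_t,\qquad z_{ab}\in\{\pm1,\pm\mathrm i\}.$$
All the families are disjoint and have the same positive size, and the remaining upper entries vanish. We keep track of the family and the phases even if $\mu_t=0$.

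For $N\ge5$, let $\Gamma_N$ be the group generated by the monomial matrices with nonzero entries in $\{\pm1,\pm\mathrm i\}$ and by the involution
$$K=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes2}\oplus I_{N-4}.$$

**Lemma 2.2.** *Suppose that $H$ has a given profile, and apply an element of $\Gamma_N$ to one of the lists. Then some version of $H$ has the new profile.*

**Proof.** Monomial matrices only rename the families and the phases, so it suffices to treat $K$. By Dirichlet's theorem and Paley's construction, $R$ can be chosen as the order of a real Hadamard matrix: take $R-1$ to be a prime congruent to $-1$ modulo $4R_0$. Let $q\ge R$. As $r/R$ is a power of 2, we may take $\Omega$ real.

Fix an upper cell $(v,w)$ and a family of size $e$ in its block. For each phase $z$, the cell belongs to this family with phase $z$ in exactly $Re/(4(h/m)^2)$ of the $H^\beta$. We divide the $\beta$ into singletons and couples, and give different groups different marks. Three treatments are available. In describing them we omit the common factor $\rho/r$ of the new entries and the common factor $Rr^2Q^2/q$ of the new sizes.

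1. The occurrences of a family are left single. By (2.1), the new family has form $\mu_t$ and size $e$.
2. The occurrences of two families of size $e$ are coupled, equal phases being matched. The new entries are $z(\pm\mu_t\pm\mu_{t'})$. Distinct columns of $\Omega$ are orthogonal, so the two signs agree in exactly half of the cells. We obtain families with forms $\mu_t+\mu_{t'}$ and $\mu_t-\mu_{t'}$, each of size $e/2$.
3. The occurrences of one family are coupled with each other, opposite phases being matched. Half of the new entries cancel. We obtain a family with form $2\mu_t$ and size $e/4$.

Now glue twice. The first time, couple $\mu_1$ with $\mu_2$ and $\mu_3$ with $\mu_4$, and give the third treatment to all other families of all lists. The second time, couple $\mu_1+\mu_2$ with $\mu_3+\mu_4$ and $\mu_1-\mu_2$ with $\mu_3-\mu_4$, and leave the others single. All families again have the same size, and their forms are twice the required ones. The factor 2 is absorbed in $\rho$. □

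The real generators of $\Gamma_N$ also occur in quantum circuit synthesis [2]. We need only a density statement.

**Lemma 2.3.** *The closure of $\Gamma_N$ contains $SU(N)$.*

**Proof.** Conjugating a sign change by $K$ gives the reflection along $\frac12(1,1,1,1,0,0,\dots)$. A permutation then gives the reflection along $\frac12(1,1,1,0,1,0,\dots)$. Their product is a plane rotation through an angle $\vartheta$ with $2\cos\vartheta=1/4$. This is not an algebraic integer, so the rotation has infinite order.

Hence the Lie algebra of the closure contains a nonzero real antisymmetric matrix. Suppose that its $(a,b)$ entry is nonzero. Averaging its conjugates by the diagonal sign matrices $\operatorname{diag}(\epsilon)$ with weights $\epsilon_a\epsilon_b$ isolates $E_{ab}-E_{ba}$, where $E_{ab}$ is a matrix unit. Monomial conjugations now give $E_{ab}-E_{ba}$ and $\mathrm i(E_{ab}+E_{ba})$ for all $a\neq b$. These generate $\mathfrak{su}(N)$. □

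**Proposition 2.4.** *Let $M$ be a real isotropic pencil with parts of size $u\ge\ell$, and let $0<\varepsilon<1$. There is an $m$-partite graph $F$, on $h$ vertices and with equal parts, in which every vertex is joined to the same fraction $\kappa\ge1-\varepsilon$ of every other part, with the following property. Its edges $(a,b)$, written as upper cells, carry elements $y_{ab}\in\mathbb F_\ell^*$ and unimodular numbers $z_{ab}(j)=\overline{z_{ab}(-j)}$, $j\in\mathbb F_\ell^*$, such that each of the pencils $H_j$ supported on $F$ and given by*
$$H_j(g)_{ab}=\sqrt{\frac{\ell-1}{\kappa h}}\;z_{ab}(j)\,\hat g(j/y_{ab}) \tag{2.2}$$
*is within $\varepsilon$ of a version of $M$.*

**Proof.** List the $N=u^2$ entries of each upper block of $M$. This is a profile of $M$ with one-element families. In an orthonormal basis of $\mathcal G$, each list is a real $N\times(\ell-1)$ matrix with orthogonal columns of squared length $u/m$.

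Consider the *target list*, made of the forms $\sqrt{u/m}\,\hat g(j)$, $j\ne0$, followed by zeros. By Parseval's identity its columns are also orthogonal and of this length. As $N>\ell-1$, an element of $SU(N)$ carries one list to the other.

By Lemma 2.3 we can move $M$ by less than $\varepsilon$ to a pencil $M'$ each of whose lists is carried to the target list by an element of $\Gamma_N$. Then $M'$ is isotropic. By Lemma 2.2, some version $H$ of $M'$ has the target list for every pair of parts.

We glue $H$ once more, taking for $\Omega$ the Fourier matrix. For every upper cell $(v,w)$ and every $j\ne0$, the cell belongs to the family of $\hat g(j)$ in the same number $\lambda$ of the $H^\beta$. This number is proportional to $R$. For large $q$ we can therefore choose $R$ so that $\kappa=(\ell-1)\lambda/q$ lies in $[1-\varepsilon,1]$.

Fix disjoint sets $Y_y\subset\mathbb F_q$ of size $\lambda$, one for each $y\in\mathbb F_\ell^*$. For an upper cell $(v,w)$, join the indices at $(v,x)$ to those at $(w,x')$ by edges with $y_{ab}=y$ whenever $\varphi_{vw}(x-x')\in Y_y$. This defines $F$.

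Now fix $1\le j\le(\ell-1)/2$. At each upper cell, mark the $\lambda$ occurrences of the family of $\hat g(j/y)$ bijectively by $Y_y$. Zero entries are marked arbitrarily. By (2.1), the resulting version of $M'$ has entries $\rho z_{ab}(j)\hat g(j/y_{ab})$ on $F$ and zeros elsewhere, for some $\rho>0$. Isotropy gives
$$\frac{h^2}{m^2}\cdot\frac{\kappa\rho^2}{\ell-1}=\frac h{m^2},$$
which is the constant in (2.2).

Finally put $H_{-j}=\overline{H_j}$. It has the form (2.2), and it is a version of $\overline{M'}$, which is also within $\varepsilon$ of $M$. □

## 3. Representation of the phases by Gauss sums

Let $\chi$ be a multiplicative character of order $\ell$ of a finite field $\mathbb F_q$, now of any characteristic. Write $\chi(t)=\omega^{\operatorname{ind}t}$ for $t\ne0$, and put $\chi^j(0)=0$. With the canonical additive character $e$, let
$$\gamma(j)=q^{-1/2}\sum_t\chi^j(t)e(t),\qquad j\in\mathbb F_\ell^*.$$
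Then $|\gamma(j)|=1$. As $\ell$ is odd, $\chi(-1)=1$ and $\gamma(-j)=\overline{\gamma(j)}$. The next lemma rests on the classical multiplicative independence of these numbers, cf. [18].

**Lemma 3.1.** *For every odd function $\theta:\mathbb F_\ell^*\to\mathbb R$ and every $\varepsilon>0$ there are arbitrarily large fields, with a character of order $\ell$, such that $|\gamma(j)-e^{\mathrm i\theta(j)}|<\varepsilon$ for all $j\ne0$.*

**Proof.** Start with a prime $q\equiv1\pmod\ell$. By the Hasse–Davenport relation [12, Ch. 11], lifting the characters to $\mathbb F_{q^t}$ replaces $-\gamma(j)$ by $(-\gamma(j))^t$. By Kronecker's theorem it suffices to show that the numbers $-\gamma(j)$, $1\le j\le(\ell-1)/2$, are multiplicatively independent.

Take a relation with integer exponents $a_j$, and put $a_{-j}=-a_j$. Squaring the relation gives
$$\prod_{j\ne0}\big(\sqrt q\,\gamma(j)\big)^{a_j}=1 .$$
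By Stickelberger's theorem [16, Ch. 6], for each $b\in\mathbb F_\ell^*$ there is a prime ideal of the $\ell q$th cyclotomic field at which $\sqrt q\,\gamma(j)$ has order $(q-1)\{bj/\ell\}$ for all $j$. Here braces denote the fractional part. Hence $\sum_ja_j\{bj/\ell\}=0$ for every $b$.

Multiply this by $\psi(b)$, where $\psi$ is an odd character of $\mathbb F_\ell^*$, and sum over $b$:
$$\Big(\sum_ja_j\overline{\psi(j)}\Big)\Big(\sum_b\psi(b)\{b/\ell\}\Big)=0 .$$
The second factor is the Bernoulli number $B_{1,\psi}$, which is nonzero [16, Ch. 4]. The odd characters span the odd functions, so all $a_j$ vanish. □

**Lemma 3.2.** *Let $F$ be an $m$-partite graph, and let an odd function $\Theta_{ab}:\mathbb F_\ell^*\to\mathbb R$ be given for each edge $(a,b)$. There are finitely many proper colourings $\alpha_\nu:V(F)\to\mathbb F_\ell$ and odd real functions $\theta_\nu$ such that, for every edge and every $j\neq0$,*
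$$\Theta_{ab}(j)=\sum_\nu\theta_\nu\big(j(\alpha_\nu(a)-\alpha_\nu(b))\big).$$

**Proof.** The representable systems form a linear space. We may allow complex values and take real parts at the end. It is therefore enough to represent a system that equals an odd character $\psi$ on one edge $(a,b)$ and vanishes on the others.

There is a $t\in\{1,\dots,\ell-3\}$ with
$$\Delta=\psi(t)-2\psi(t+1)+\psi(t+2)\ne0 .$$
Otherwise the values of $\psi$ would form an arithmetic progression on the unit circle, and $\psi$ would be constant.

Consider the four colourings with $\alpha(a)\in\{t,t+1\}$ and $\alpha(b)\in\{0,-1\}$, in which every other vertex gets a fixed colour belonging to its part. As $\ell\ge m+4$, these $m$ colours can avoid the four values, so the colourings are proper. Take the alternating sum of the four corresponding systems, with $\theta=\psi$. On $(a,b)$ it is $\Delta\psi$. Every other edge misses $a$ or $b$, and there the terms cancel. □

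A *labelling* $\Lambda$ assigns elements of $\mathbb F_\ell$ to some unordered pairs of distinct indices, and leaves the other pairs *blank*. Let $g[\Lambda]$ be the symmetric matrix with entry $g(x)$ at the pairs labelled $x$, and 0 elsewhere.

**Theorem 3.3.** *Let $M$ be a real isotropic pencil with parts of size at least $\ell$, and let $\varepsilon>0$. For every large $n$ there is a labelling $\Lambda$ of some order $n'\in[n,(1+\varepsilon)n]$, with $m$ equal parts, each divided into fibres of size $\ell$, such that:*

*(i) the pairs inside a part are blank, and every index lies in at most $\varepsilon n'$ further blank pairs;*

*(ii) the pairs joining an index to a fibre are either all blank or carry every label once;*

*(iii) the pencil $g\mapsto g[\Lambda]/\sqrt{n'}$ is within $\varepsilon$ of*
$$\sqrt{\ell/(\ell-1)}\;U(M\oplus\dots\oplus M\oplus0)U^*,$$
*where $U$ is a part-preserving unitary and the zero block has order at most $(1/\ell+\varepsilon)n'$.*

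**Proof.** Apply Proposition 2.4 with an accuracy $\varepsilon'$ that is small in terms of $\varepsilon$ and $M$. Write $z_{ab}(j)=e^{\mathrm i\Theta_{ab}(j)}$ with $\Theta_{ab}$ odd. By Lemmas 3.2 and 3.1 there are proper colourings $\alpha_\nu$ and fields $\mathbb F_{q_\nu}$ such that $\sum_\nu1/q_\nu<\varepsilon'$ and
$$\Big|z_{ab}(j)-\prod_\nu\gamma_\nu(j\delta_\nu)\Big|<\frac{\varepsilon'}{h\ell},\qquad \delta_\nu=\alpha_\nu(a)-\alpha_\nu(b)\ne0, \tag{3.1}$$
for all edges and all $j\ne0$.

Append two more factors, both with the same large prime field $\mathbb F_P$, $P\equiv1\pmod\ell$, and the same character, but with opposite proper colourings $\alpha$ and $-\alpha$. Their Gauss sums cancel in (3.1). The ratio of consecutive primes of this kind tends to 1. Hence for large $n$ we can choose $P$ so that $n'=h\ell\prod_\nu q_\nu$ lies in the required interval.

The indices are the triples $(a,x,t)$ with $a\in V(F)$, $x\in\mathbb F_\ell$ and $t\in\prod_\nu\mathbb F_{q_\nu}$. A fibre is obtained by varying $x$. If $(a,b)$ is an edge, written as an upper cell, and $t_\nu\ne t'_\nu$ for all $\nu$, give the pair $(a,x,t),(b,x',t')$ the label
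$$y_{ab}\Big(x-x'+\sum_\nu\delta_\nu\operatorname{ind}_\nu(t_\nu-t'_\nu)\Big).$$
All other pairs are blank. Properties (i) and (ii) are immediate.

For an edge $(a,b)$, the entries of $g[\Lambda]$, including the blank ones, are
$$\sum_{j\ne0}\hat g(j/y_{ab})\,\omega^{j(x-x')}\prod_\nu\chi_\nu^{j\delta_\nu}(t_\nu-t'_\nu).$$
So each $(a,b)$ block is a convolution on $\mathbb F_\ell\times\prod_\nu\mathbb F_{q_\nu}$, and the additive characters $\omega^{jx}\prod_\nu e_\nu(-\xi_\nu t_\nu)$ diagonalize all these blocks at once. The eigenvalue is zero if $j=0$ or some $\xi_\nu=0$; these characters give the zero block. Otherwise the eigenvalue is
$$\ell\,\hat g(j/y_{ab})\prod_\nu\sqrt{q_\nu}\;\gamma_\nu(j\delta_\nu)\;\chi_\nu(\xi_\nu)^{-j\alpha_\nu(a)}\,\chi_\nu(\xi_\nu)^{j\alpha_\nu(b)}.$$

The last two factors are removed by a diagonal unitary conjugation. By (2.2) and (3.1), the summand of $g[\Lambda]/\sqrt{n'}$ belonging to $(j,\xi)$ is then within $O(\varepsilon')\|g\|$ of $\sqrt{\kappa\ell/(\ell-1)}\,H_j(g)$. Since $\kappa\ge1-\varepsilon'$ and every $H_j$ is within $\varepsilon'$ of a version of $M$, (iii) follows. □

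## 4. Can the noise be prescribed?

By a *polynomial* we mean a real polynomial in $d+k$ noncommuting variables. We write $p(X)$ for its value at the layers of $X$ and at $P_1,\dots,P_k$. It is called *linear* if
$$p(X)=\sum_i\alpha_iP_i+\sum_{i,j,s}\alpha_{ijs}P_iX^{(s)}P_j,\qquad\alpha_{ijs}=\alpha_{jis}.$$

**Theorem 4.1.** *Fix $k$, $d$ and $c>0$. Let $A_n$ be $d$-layer matrices with zero diagonal, entries in $[-1,1]^d$, class sizes $n_i\ge cn$ and skeletons $B_n$. If $T_n$ is admissible for $A_n$, then there are rearrangements $A_n'$ such that*
$$\frac1n\operatorname{tr}p\Big(\frac{A'_n-B_n}{\sqrt n}\Big)-\frac1n\operatorname{tr}p\Big(\frac{T_n}{\sqrt n}\Big)\to0 \tag{4.1}$$
*for every polynomial $p$, and*
$$\lambda_{\max}\,p\Big(\frac{A'_n-B_n}{\sqrt n}\Big)\le\lambda_{\max}\,p\Big(\frac{T_n}{\sqrt n}\Big)+o(1) \tag{4.2}$$
*for every linear $p$. Conversely, (4.1) implies (1.1).*

The proof needs two lemmas on random matrices.

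**Lemma 4.2** (Latała [14]). *If $Z$ has independent centred entries, then, with an absolute constant $C$,*
$$\mathbb E\|Z\|\le C\Big[\max_a\Big(\sum_b\mathbb EZ_{ab}^2\Big)^{1/2}+\max_b\Big(\sum_a\mathbb EZ_{ab}^2\Big)^{1/2}+\Big(\sum_{a,b}\mathbb EZ_{ab}^4\Big)^{1/4}\Big].$$

**Lemma 4.3.** *Divide the pairs $a<b$ into groups. Give each group as many vectors of $\mathbb R^d$ as it has pairs, with mean zero and diameter at most $\eta$. If $n$ is large in terms of $d$, the vectors can be placed within their groups so that the resulting $d$-layer matrix $Z$, with zero diagonal, has $\|Z\|\le14\eta\sqrt n$.*

**Proof.** Place the vectors uniformly at random. For a unit vector $x$ we have $x^TZ^{(s)}x=\sum_{a<b}w_{ab}Z^{(s)}_{ab}$, where $w_{ab}=2x_ax_b$ and $\sum w_{ab}^2\le2$. This sum has mean zero.

Expose the pairs in decreasing order of $|w_{ab}|$. Two outcomes at the pair $ab$ can be coupled by a transposition with a later pair of the same group. So the martingale difference is at most $2\eta|w_{ab}|$ in absolute value. By Azuma's inequality,
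$$\mathbb P\big(|x^TZ^{(s)}x|>7\eta\sqrt n\big)\le2e^{-49n/16}.$$
Take a union bound over the layers and over a $\frac14$-net of the sphere with at most $9^n$ points. The norm is at most twice the maximum over the net. □

**Proof of Theorem 4.1.** The converse follows by using the polynomials $P_iX^{(s)}$ and $P_iX^{(s)}P_jX^{(t)}$.

For the main statement, fix finitely many polynomials and a tolerance. We show that every subsequence contains an $n$ for which some rearrangement satisfies (4.1) and (4.2) within this tolerance. Then all large $n$ have this property. A diagonal argument gives the theorem for rational polynomials, and the norm bound contained in (4.2) extends it to all polynomials.

Passing to a subsequence, assume that the ratios $n_i/n$ converge, that $C_{ij}(T_n)\to C_{ij}$, and that the relevant traces and largest eigenvalues at $T_n/\sqrt n$ converge.

*Step 1. Preparing the target.* For linear $p$, compression to a subspace invariant under the $P_i$ does not increase $\lambda_{\max}p$. Appending a zero block adds only the eigenvalues $\alpha_i$. By (1.1), the mean diagonal entry of $p(T_n/\sqrt n)$ on $V_i$ is $\alpha_i+o(1)$, so these eigenvalues are at most $\lambda_{\max}p(T_n/\sqrt n)+o(1)$. If either operation involves a fraction $\delta$ of the dimension, it changes the normalized trace of any fixed polynomial in matrices of bounded norm by $O(\delta)$. We shall use these facts twice.

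For $w\in\ker C_{ij}$, the matrix $\sum_sw_sP_iT_n^{(s)}P_j$ has Frobenius norm $o(n)$. Hence all but $o(n)$ of its singular values are $o(\sqrt n)$. Let $\Pi$ be the orthogonal projection that annihilates the span of the exceptional right singular vectors, for $w$ in a basis of each kernel. It commutes with the $P_i$. Replacing $T_n$ by $\Pi T_n\Pi$, we may assume that
$$\Big\|\sum_sw_sP_iT_n^{(s)}P_j\Big\|=o(\sqrt n)\qquad(w\in\ker C_{ij}). \tag{4.3}$$

Next conjugate by independent Haar orthogonal matrices on the classes. A diagonal entry becomes an $O(\sqrt n)$-Lipschitz function of a uniform unit vector of $\mathbb R^{n_i}$, with mean $o(\sqrt n)$. By concentration on the sphere, for some choice all diagonal entries are uniformly $o(\sqrt n)$. Deleting them, we may also assume that $T_n$ has zero diagonal.

*Step 2. Describing the entries by labels.* Let $\eta>0$, and divide $[-2,2]^d$ into $D$ boxes of diameter at most $\eta$. We then choose, in this order, a large member $m$ of the subsequence, a large prime $\ell\ge m+4$, a small $\varepsilon$, and a large $n$. We write $o_\eta(1)$ for quantities that tend to 0 with $\eta$ when the later choices are made suitably.

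Consider the off-diagonal entries of $A_n-B_n$ in block $(i,j)$. Divide $[0,1)$ into consecutive intervals, one for each box, whose lengths are the proportions of these entries in the boxes. Let $\Phi_{ij}:[0,1)\to\mathbb R^d$ take on each interval the mean of the entries in its box. Put
$$f_{ij,n}(x)=\ell\int_{x/\ell}^{(x+1)/\ell}\Phi_{ij},\qquad x=0,\dots,\ell-1 .$$
The coordinates of $f_{ij,n}$ belong to $\mathcal G$. Call $x$ *mixed* if $[x/\ell,(x+1)/\ell)$ meets more than one of the intervals. At most $D$ labels are mixed.

Along a further subsequence, $f_{ij,n}\to f_{ij}$. The function $f_{ij,n}$ arises from the entries by two averagings. The first moves a value by at most $\eta$, and the second affects a set of measure at most $D/\ell$. Therefore the covariance matrix $S_{ij}$ of $f_{ij}$ satisfies
$$S_{ij}\preceq C_{ij},\qquad\|C_{ij}-S_{ij}\|=O(\eta^2+D/\ell).$$

*Step 3. Constructing a pencil.* Let $S'_{ij}$ be the mean of $(T_m)_{ab}(T_m)_{ab}^T$ over the off-diagonal cells of block $(i,j)$. It tends to $C_{ij}$ as $m\to\infty$. Let $\Pi_{ij}$ be the projection onto the range of $C_{ij}$, and put
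$$L_{ij}=S_{ij}^{1/2}\,(\Pi_{ij}S'_{ij}\Pi_{ij})^{-1/2}\,\Pi_{ij},$$
the inverse being taken on this range. Then $L_{ij}S'_{ij}L_{ij}^T=S_{ij}$ and $L_{ij}=\Pi_{ij}+o_\eta(1)$. Obtain $T'$ from $T_m/\sqrt m$ by applying $L_{ij}$ to the entries of block $(i,j)$. By (4.3),
$$\|T'-T_m/\sqrt m\|=o_\eta(1). \tag{4.4}$$

Take a direct sum of $u\ge\ell$ permuted copies of $T'$, using every class-preserving permutation of $\{1,\dots,m\}$ equally often. The $v$th indices of the copies form the $v$th part, which inherits the class of $v$. The diagonal blocks of this division are zero.

If the parts $v<w$ have classes $i$ and $j$, the $d$ layers of the $(v,w)$ block have Frobenius Gram matrix $(u/m)S_{ij}$. So the map that sends the coordinates of $f_{ij}$ to these layers is $\sqrt{u/m}$ times a linear isometry on their span. As $u^2\ge\dim\mathcal G$, it extends to all of $\mathcal G$ with the same property. These extensions are the upper blocks of a real isotropic pencil $M$.

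Apply Theorem 3.3 to $M$, with $\lceil(1+\eta)n\rceil$ in place of $n$. Let $X'$ be the $d$-layer matrix with entry $f_{ij,n}(x)$ at each pair of classes $i,j$ and label $x$, and 0 elsewhere. Use (iii) in each of the $m^2$ blocks and each layer. Since $U$ preserves the parts and $f_{ij,n}\to f_{ij}$, we get
$$\big\|X'/\sqrt{n}-U'(T'\oplus\dots\oplus T'\oplus0)U'^{*}\big\|=o_\eta(1). \tag{4.5}$$
Here the unitary $U'$ preserves the classes, and the zero block has order $o_\eta(1)n$.

Because $m$ is large, class $i$ of $X'$ has at least $n_i$ indices. Keep exactly $n_i$ of them, in complete fibres except for at most one. Make blank the boundedly many pairs with both ends in incomplete fibres. Call the resulting matrix $X$.

By (4.4), (4.5) and Step 1, $X$ satisfies (4.1) and (4.2), in place of $A'_n-B_n$, with errors $o_\eta(1)$. By (ii), all labels occur equally often in each block $(i,j)$. By (i) and (ii), every row has at most $\delta n$ blank or mixed pairs, where $\delta=O(1/m+\varepsilon+D/\ell)$.

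*Step 4. Rounding.* For each pair $a<b$ choose independently a number $\upsilon_{ab}$. It is uniform on $[x/\ell,(x+1)/\ell)$ if the pair has label $x$, and uniform on $[0,1)$ if the pair is blank. Assign the pair to the box whose interval contains $\upsilon_{ab}$, and put $Y_{ab}=Y_{ba}=\Phi_{ij}(\upsilon_{ab})$, with $Y_{aa}=0$.

Then $\mathbb EY=X$, and only the blank and mixed pairs are random. Lemma 4.2, applied to the upper triangular parts, gives
$$\mathbb E\|Y-X\|=O(\delta^{1/4}\sqrt n).$$

As the labels are balanced, the expected number of pairs of a block assigned to a box is exactly the number of its entries in that box. The variance is at most $\delta n^2$. So all these numbers can be corrected by reassigning, in expectation, $O(D\sqrt\delta\,n)$ pairs. This changes $Y$ by $O(D^{1/2}\delta^{1/4}\sqrt n)$ in expected Frobenius norm. Both errors are $o_\eta(1)\sqrt n$. Fix an outcome for which their sum is at most its expectation.

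Finally, replace the box means by the actual entries of $A_n-B_n$, using Lemma 4.3 for the differences. We obtain a rearrangement with $\|A'_n-B_n-X\|=o_\eta(1)\sqrt n$. For small $\eta$ it meets the tolerance. □

## 5. Conclusions and other directions

Theorem 4.1 turns questions about the moments of matrices with given entries into questions about unrestricted real matrices. We begin with commuting targets.

**Corollary 5.1.** *Let $k=1$ and $C_{11}(A_n-B_n)\to C$. For every bounded centred random vector $\zeta\in\mathbb R^d$ with covariance matrix $C$, there are rearrangements with $\|A'_n-B_n\|=O(\sqrt n)$ such that, for every polynomial $p$,*
$$\frac1n\operatorname{tr}p\Big(\frac{A'_n-B_n}{\sqrt n}\Big)\to\mathbb E\,p(\zeta).$$

**Proof.** Let $T_n$ be diagonal with entries $\sqrt n\,\zeta_1,\dots,\sqrt n\,\zeta_n$, where the $\zeta_a$ are bounded and their empirical law tends to that of $\zeta$. This sequence is admissible. □

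Thus the layers commute asymptotically in the normalized Frobenius norm, and their joint eigenvalue law shares only its covariance with the joint law of the entries.

For example, let the layers be the colour classes of a $d$-colouring of the complete graph with positive densities, and let $\zeta$ take exactly $d$ values. Then the centred layers and $I$ span an algebra up to negligible errors, as in a symmetric association scheme. The covariance condition is the orthogonality relation for the table of eigenvalues, and no further condition on this table is needed.

The theorem also gives more than the spectrum of a single graph, since powers of its matrix can be used as layers. Let $J$ be the all-ones matrix.

**Corollary 5.2.** *Let $0<\kappa<1$. Let $\lambda$ be a bounded centred random variable and $\xi\in\mathbb R^d$ a bounded centred random vector such that $\xi_1+\kappa\in\{0,1\}$ and*
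$$\operatorname{Cov}(\xi_s,\xi_t)=\operatorname{Cov}(\lambda^s,\lambda^t),\qquad1\le s,t\le d .$$
*Then there are graphs, with adjacency matrices $G_n$, such that the empirical spectral law of $W=(G_n-\kappa J)/\sqrt n$ tends to that of $\lambda$, while the empirical law of the vectors $\sqrt n\,\big(W_{ab},(W^2)_{ab},\dots,(W^d)_{ab}\big)$, $a<b$, tends to that of $\xi$.*

**Proof.** Take as entries a sample from $\xi$ whose empirical law converges and whose mean is $O(1/n)$. After rescaling, apply Corollary 5.1 with $\zeta_s=\lambda^s-\mathbb E\lambda^s$. The first layer defines $G_n$, and the moments of $W$ tend to those of $\lambda$. For the normalized noise $X$ we also have
$$\frac1n\big\|X^{(s)}-W^s+(\mathbb E\lambda^s)I\big\|_F^2\to0 .$$
Hence, in mean square over the pairs, $\sqrt n\,(W^s)_{ab}$ agrees with the $s$th coordinate of the entry placed at $ab$. □

For instance, a graph can obey the semi-circle law while almost all its centred codegrees $((G_n-\kappa J)^2)_{ab}$ equal $(\pm\kappa(1-\kappa)+o(1))\sqrt n$. In a random graph they are asymptotically normal.

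Next we determine how small the noise can be made.

**Corollary 5.3.** *Let $A_n$ be as in Theorem 4.1, and write $C_{ij}=C_{ij}(A_n-B_n)$.*

*(a) If $d=1$, the minimum of $\|A'_n-B_n\|$ over all rearrangements is*
$$\max_i\Big(\sum_jn_jC_{ij}\Big)^{1/2}+o(\sqrt n).$$

*(b) If $k=1$, a single sequence of rearrangements satisfies, for all $w\in\mathbb R^d$,*
$$\Big\|\sum_sw_s(A'_n-B_n)^{(s)}\Big\|=\sqrt{n\,w^TC_{11}w}+o(\sqrt n).$$

**Proof.** The squared norm of a matrix is at least the mean squared length of the rows in any class. This gives both lower bounds.

For (a), put $v=\max_i\sum_jn_jC_{ij}$. If $v=0$, take $T_n=0$. Otherwise there is a matching with $\lfloor n_in_jC_{ij}/v\rfloor$ edges between $V_i$ and $V_j$ for $i<j$, and $\lfloor n_i^2C_{ii}/(2v)\rfloor$ edges inside $V_i$, because it needs at most $n_i$ vertices of $V_i$. Let $T_n$ be $\sqrt v$ times its adjacency matrix.

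For (b), take traceless anticommuting real symmetric involutions $R_1,\dots,R_d$ of order $2^d$. Let $T_n^{(s)}$ consist of diagonal copies of $\sqrt n\sum_t(C_{11}^{1/2})_{st}R_t$, completed by fewer than $2^d$ zero rows and columns.

Both targets are admissible, and (4.2) gives the upper bounds. □

For one class, this is half the norm of a Wigner-noise with the same variance [7]. By (b), the complete graph can be coloured with finitely many colours, in any fixed proportions, so that all unions of colour classes attain the minimum simultaneously.

Extremal subgraph densities, which belong to the skeleton, can be approximated by a finite search based on the Regularity Lemma. For the noise this is impossible, even for one graph. Consider sequences of symmetric matrices $S_n$ with zero diagonal, off-diagonal entries $\pm1$ and $k$ equal classes, in which every block has norm at most $(1+o(1))\sqrt{n/k}$. Let $v(k,p)$ be the supremum of $\limsup\frac1n\operatorname{tr}p(S_n/\sqrt n)$ over these sequences.

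**Corollary 5.4.** *No algorithm, given $k$ and a rational polynomial $p$, computes $v(k,p)$ within $1/5$.*

**Proof.** We use the theorem MIP\*=RE [13] in its synchronous form; see [10] for its use in tracial algebras. From a Turing machine one can compute a finite system of rational numbers $w_{xyab}\ge0$ with the following property. Consider
$$\sum_{x,y,a,b}w_{xyab}\,\frac1u\operatorname{tr}(Q_{xa}Q_{yb})$$
for positive semidefinite matrices $Q_{xa}$, of any order $u$, with $\sum_aQ_{xa}\preceq I$ for each $x$. If the machine halts, the sum equals 1 for some projections with $\sum_aQ_{xa}=I$. Otherwise it is always at most $1/2$. Doubling the order, we may take the matrices real.

For symmetric contractions $X_{xa}$ put
$$Y_{xa}=\tfrac12(I+X_{xa}),\qquad K_{xa}=Y_{xa}(I-Y_{x,a-1})\cdots(I-Y_{x1}),\qquad Q_{xa}=K_{xa}^TK_{xa}.$$
Since $Y^2+(I-Y)^2\preceq I$, telescoping gives $\sum_aQ_{xa}\preceq I$. Every system of projections as above is obtained from $X_{xa}=2Q_{xa}-I$. Renumbering the variables, we get a rational polynomial $F(X_2,\dots,X_k)$. If the machine halts, its normalized trace is 1 at some symmetric involutions. Otherwise it is at most $1/2$ at all symmetric contractions.

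For a matrix $W$, let $Z_i$ be the symmetric part of $k^2P_1WP_1WP_iWP_iWP_1$, and put
$$p(W)=kP_1F(Z_2,\dots,Z_k)P_1 .$$
At $W=S_n/\sqrt n$ we have $\|Z_i\|\le1+o(1)$. So $v(k,p)\le1/2$ if the machine does not halt.

If it halts, take the involutions $X_i$ above, and put $X_1=I$. Form the block matrix with diagonal blocks $X_i\oplus(-X_i)$ and identity matrices elsewhere. Let $T_n$ be $\sqrt{n/k}$ times a direct sum of its copies. It is admissible for sign matrices whose blocks are as balanced as possible. At $T_n/\sqrt n$, the restriction of $Z_i$ to $V_1$ is a direct sum of copies of $X_i$. By (4.2) the rearrangements satisfy the bound on the blocks, and by (4.1) $v(k,p)\ge1$. An algorithm would therefore decide the halting problem. □

Theorem 4.1 gives no rate of convergence, and (4.1) does not see $o(n)$ exceptional eigenvalues. It also says nothing nontrivial about sparse matrices at their own scale, which is smaller than $\sqrt n$. It would be interesting to know down to which density the first two moments remain the only restrictions on the joint moments of the layers.
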